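# Two decision-makers are enough to make preference segmentation almost polynomially inapproximable

Claude

*Autonomous unpublished manuscript*

The *Preference Learning and Segmentation* problem (PLS) asks for a few additive value models that together explain a set of anonymous pairwise comparisons. Auriau, Belahcène, Malherbe and Mousseau proved that, for strict comparisons on binary criteria, deciding whether $K$ models suffice is NP-complete for every fixed $K\ge2$. In the same setting, we show that even very weak approximate solutions are hard to find. Let $S$ be the number of criteria plus the number of comparisons. For some constant $c>0$, it is NP-hard to distinguish learning sets that two models explain entirely from those in which no model explains more than a fraction $S^{-c/\log\log S}$ of the comparisons. If the two models are replaced by $(\log S)^\gamma$ models, for any fixed $\gamma>0$, the fraction becomes polynomially small. With two models, a polynomially small fraction follows from the Sliding Scale Conjecture. All reductions are deterministic and run in polynomial time.

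## 1. Introduction and motivation

An additive value model for a single Decision-Maker (DM) can be fitted to pairwise comparisons by linear programming, as in the UTA method [15]. When the comparisons come from several unidentified DMs, one must also decide which model accounts for which comparison. Auriau et al. [4] introduced this problem under the name PLS. They proved it NP-complete for every fixed number $K\geq 2$ of DMs, even when all criteria are binary.

Their result concerns solutions that use $K$ models and explain every comparison. An analyst may be content with much less.

**Example 1 (More segments).** A retailer knows that its anonymous sales come from two homogeneous groups of customers. It would accept twenty models, provided that they explain all the sales.

**Example 2 (Fewer comparisons).** The same retailer would also accept two models that explain only one percent of the sales.

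NP-completeness leaves both tasks open. We show that, unless P = NP, neither can be carried out in polynomial time in the worst case. This remains true when the two relaxations are combined and the allowed losses grow almost polynomially. As in the complexity results of [4], comparisons are strict and the number of criteria is part of the input. Writing $S$ for the number of criteria plus the number of comparisons, we prove that the following two cases are hard to distinguish.

| Models that explain everything in the positive case | Fraction that one model can explain in the negative case | Status |
|---|---|---|
| $2$ | at most $S^{-c/\log\log S}$ | NP-hard (Theorem 3.4) |
| $(\log S)^\gamma$, for any fixed $\gamma>0$ | at most $S^{-c(\gamma)}$ | NP-hard (Theorem 3.2) |
| $2$ | at most $S^{-c}$ | NP-hard under the Sliding Scale Conjecture (Corollary 3.6) |

The first line is our main result. It implies the hardness results of [4] for all fixed $K\ge2$ at once.

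Section 2 discusses earlier work. Section 3 defines the problem and gives the reductions. Section 4 constructs the system of tests needed for the main result, and Section 5 lists open questions.

## 2. Related Work and Previous Research

### 2.1. Explaining choices by several preferences

The closest results are Propositions 3.1 and 3.2 of [4], proved by reductions from graph coloring and from vertex cover. Later work [5] studies the identification of two additive models through queries. Rationalization of choices by several linear orders was introduced in [16], and its complexity is studied in [2, 11]. In particular, Demuynck [11] proves NP-completeness for two or more orders. These results concern exact solutions.

### 2.2. Feasible subsystems and coloring

Explaining many comparisons with one model is a maximum feasible subsystem problem with sign constraints. Such constrained problems are known to encode independent sets [1]. In our language, give each vertex $v$ of a graph the statement that $\{v\}$ is preferred to its neighborhood. One model can explain a set of these statements exactly when the vertices are independent, so segmentations are colorings.

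The minimum number of models is therefore hard to approximate within $S^{1-\varepsilon}$ [21], but the positive instances of that result are only guaranteed to have a segmentation with $S^{\varepsilon}$ models. For three models, a recent preprint on three-colorable graphs [18] yields every constant gap. For two models, this encoding gives nothing.

Using out-neighborhoods encodes the partition of a digraph into acyclic sets. When two such sets suffice, Chalermsook et al. [10] report hardness of finding three, and ask about larger constants. For two-colorable hypergraphs, a polylogarithmic number of colors is NP-hard to achieve [9], and $2^{(\log n)^{\Omega(1)}}$ colors are hard under quasi-polynomial reductions [17]. We use comparisons between two large sets of criteria, and claim no new bound for these coloring problems.

### 2.3. Probabilistically checkable proofs

Our reductions start from constraint systems that remain far from satisfiable when each variable receives a list of values. Dinur and Safra [14] used such systems for monotone satisfiability. Theorem 3.2 takes its system from the low-error probabilistically checkable proofs (PCPs) of [12, 13].

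For the main result we build the system directly. The recursion follows the algebraic composition of [12, 13], and Lemma 4.2 is a list version of the plane test of Raz and Safra [19], proved by their method. We also use the tensor check of [3], a polynomial identity in the spirit of [8], and a random evaluation that selects from a decoded list, as in [7]. All of these steps are proved below.

## 3. Approximating the PLS problem

### 3.1. Problem setting

An instance $I=(N,\mathcal P)$ consists of a set $N$ of criteria and a set $\mathcal P$ of statements $A\succ B$, with $A,B\subseteq N$. We put $S=|N|+|\mathcal P|$.

A *model* is a function $W:N\to\mathbb R_{\ge0}$. It *explains* $A\succ B$ if $W(A)>W(B)$, where $W(A)=\sum_{j\in A}W(j)$. On binary scales, every monotone additive value function has this form, up to an additive constant.

Let $\operatorname{seg}(I)$ be the least number of models that together explain $\mathcal P$, or $\infty$ if there is no such collection. Let $\operatorname{val}(I)$ be the largest fraction of $\mathcal P$ explained by one model. Then $k$ models explain a fraction at most $k\operatorname{val}(I)$.

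| $(K,\delta)$-GAP SEGMENTATION | |
|---|---|
| Input: | an instance $I$ such that $\operatorname{seg}(I)\le K$ or $\operatorname{val}(I)\le\delta$ |
| Question: | is $\operatorname{seg}(I)\le K$? |

The parameters $K$ and $\delta$ may depend on $S$. Logarithms are in base 2, and inputs to reductions are assumed larger than a suitable constant.

Two remarks connect our constructions with the problem $K$-DM MRS of [4].

- Our positive instances are explained by models with weights in $\{0,1\}$. Adding $1/(2|N|)$ to every weight preserves all explained statements. Our results thus also hold when weights must be positive and rational.
- We describe $\mathcal P$ as a list, possibly with repetitions. To make the statements distinct, add a new private criterion to the right-hand side of each. This changes neither $\operatorname{seg}$ nor $\operatorname{val}$.

### 3.2. From tests to preference statements

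A *test system* $\Psi$ has a set of variables, an alphabet $\Sigma$ and a nonempty list of tests. A test $T$ is given by a set $V_T$ of variables and an explicit set of accepted assignments $\alpha:V_T\to\Sigma$, called its *answers*. The size of $\Psi$ includes $|\Sigma|$ and all the answers. The system has *arity* $f$ if $|V_T|\le f$ for all $T$. It is *satisfiable* if some assignment of all the variables restricts to an answer of every test.

An *$L$-list assignment* gives each variable $y$ a set $\Lambda(y)$ of at most $L$ values. It *passes* $T$ if some answer $\alpha$ has $\alpha(y)\in\Lambda(y)$ for all $y\in V_T$. The system is *$(L,\varepsilon)$-sound* if every $L$-list assignment passes a fraction at most $\varepsilon$ of the tests. Drawing one value at random from each nonempty list shows that

$$(1,\varepsilon)\text{-sound with arity } f\quad\Longrightarrow\quad (L,L^f\varepsilon)\text{-sound}. \tag{1}$$

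Both reductions use the following gadget. Fix an integer $t\ge2$, and let $a\ge1$ bound the number of answers of a test. The criteria are

$$N_0=\{(T,i,\alpha): T\text{ a test},\ i\in[at],\ \alpha\text{ an answer of }T\}.$$

For a test $T$, an index $i\in[at]$ and a set $M\subseteq\Sigma$ of *marked* values, define the disjoint sets

$$A(T,i,M)=\{(T,i,\alpha)\in N_0:\alpha\text{ takes no value in }M\},$$

$$B(T,M)=\{(T',i',\alpha')\in N_0:\alpha'(y)\in M\text{ for some }y\in V_T\cap V_{T'}\}.$$

**Lemma 3.1.**

*(i) Suppose that an assignment satisfies $\Psi$, and let $\alpha_T^*$ be its restriction to $V_T$. There is one model with weights in $\{0,1\}$ that explains $A(T,i,M)\succ B(T,M)$ whenever $\alpha_T^*$ takes no value in $M$.*

*(ii) Suppose that $\Psi$ is $(L,\varepsilon)$-sound. Let $M$ be a random set that misses each fixed $L$-element subset of $\Sigma$ with probability at most $\beta$. If $T$ and $i$ are uniform and $T,i,M$ are independent, then every model $W$ satisfies*

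$$\Pr\big[W(A(T,i,M))>W(B(T,M))\big]\le\varepsilon+\beta+1/t.$$

*Proof.* (i) Give weight 1 to all criteria $(T,i,\alpha^*_T)$ and weight 0 to the others. If $\alpha^*_T$ takes no marked value, the left-hand side has weight 1. The right-hand side has weight 0, because each $\alpha^*_{T'}$ agrees with $\alpha^*_T$ on $V_T\cap V_{T'}$.

(ii) Put $w_T=\sum_{i,\alpha}W(T,i,\alpha)$. Tests with $w_T=0$ do not contribute to the event. For every other test, choose an answer $\alpha_T$ such that

$$\sum_i W(T,i,\alpha_T)\ge w_T/a.$$

Order these tests by nonincreasing $w_T$. For each variable $y$, let $\Lambda(y)$ consist of the first $L$ distinct values $\alpha_T(y)$ met in this order, or all of them if there are fewer. Call $T$ *early* if $\alpha_T(y)\in\Lambda(y)$ for every $y\in V_T$. The list assignment $\Lambda$ passes the early tests, so they form a fraction at most $\varepsilon$ of all tests.

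Fix a test $T$ with $w_T>0$ that is not early. For some $y\in V_T$, the list $\Lambda(y)$ has $L$ values, all supplied by tests preceding $T$. With probability at least $1-\beta$, one of these values, say $\alpha_{T'}(y)$, is marked. Then $B(T,M)$ contains $(T',i',\alpha_{T'})$ for every $i'$, and

$$W(B(T,M))\ge w_{T'}/a\ge w_T/a.$$

On the other side, $W(A(T,i,M))\le\sum_\alpha W(T,i,\alpha)$. The mean of this sum over $i$ is $w_T/(at)$. By Markov's inequality, it exceeds $w_T/a$ with probability at most $1/t$. Adding the three probabilities proves the claim. □

To choose the marks, we embed $\Sigma$ in $\mathbb Z_\rho=\{0,\dots,\rho-1\}$ for a prime $\rho$, and use a uniformly random affine map $H(\sigma)=b\sigma+b'$ modulo $\rho$. Its values are uniform and pairwise independent. If $U\subseteq\mathbb Z_\rho$ has density $p>0$, Chebyshev's inequality gives, for every $L$-element set $E\subseteq\Sigma$,

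$$\Pr[H(E)\cap U=\emptyset]\le 1/(pL). \tag{2}$$

### 3.3. Problem difficulty

We first treat a slowly growing number of DMs. Each DM receives its own set of marks, and one of these sets always avoids the correct answer. We use the following published result, which combines [12] with sequential repetition.

**Low-error PCP theorem** ([13, Corollary 1.6]). *For every $\eta\in(0,1)$ there is $\kappa>0$ such that SAT instances of size $m$ have a nonadaptive polynomial-time PCP verifier with $O(\log m)$ random bits, $O((\log m)^\eta)$ queries, alphabet size $2^{O((\log m)^{1-\eta})}$, perfect completeness and soundness error at most $m^{-\kappa}$.*

**Theorem 3.2.** *For every $\gamma>0$ there is $c>0$ such that $((\log S)^\gamma,S^{-c})$-GAP SEGMENTATION is NP-hard.*

*Proof.* Take $\eta=\min(\gamma,1)/3$ and $r=\lceil(\log m)^\eta\rceil$. Enumerating the random strings and the accepted answers of the verifier gives, in polynomial time, a test system $\Psi$. It has arity $f$, where $f$ is a fixed integer multiple of $r$. Put

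$$K=fr+1,\qquad L=\lfloor m^{\kappa/(2f)}\rfloor,\qquad t=m.$$

If the formula is satisfiable, so is $\Psi$. Otherwise $\Psi$ is $(L,m^{-\kappa/2})$-sound by (1).

Choose a prime $\rho$ between $\max(|\Sigma|,K)$ and twice this number. For a tuple of affine maps $H_1,\dots,H_r$ and for $k\in[K]$, let

$$M_k=\{\sigma\in\Sigma: H_j(\sigma)\equiv k \pmod K\text{ for some }j\in[r]\}.$$

- *Criteria:* $K$ disjoint copies of $N_0$, indicated by superscripts.
- *Preference statements:* for every $T$, $i$ and $(H_1,\dots,H_r)$,
$$\bigcup_{k\in[K]}A^k(T,i,M_k)\ \succ\ \bigcup_{k\in[K]}B^k(T,M_k).$$
- *Claim:* $\operatorname{seg}(I)\le K$ if the formula is satisfiable, and $\operatorname{val}(I)\le m^{-\Omega(1)}$ otherwise.

There are $\rho^{2r}=m^{O(1)}$ tuples. Hence the construction takes polynomial time, and $m\le S\le m^{O(1)}$.

In the satisfiable case, DM $k$ uses the model of Lemma 3.1(i) on copy $k$ and weight 0 elsewhere. A value lies in at most $r$ of the sets $M_k$, so the values of $\alpha_T^*$ meet at most $fr<K$ of them. Every statement is therefore explained by some DM.

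In the other case, each residue class modulo $K$ has density at least $1/(2K)$ in $\{0,\dots,\rho-1\}$. By (2), $M_k$ misses a fixed $L$-element set with probability at most $(2K/L)^r$. This is $m^{-\Omega(1)}$, since $2K\le\sqrt L$ and $r\log L=\Theta(\log m)$. A model that explains a statement must give larger weight to the left-hand side within at least one copy. Lemma 3.1(ii) yields

$$\operatorname{val}(I)\le K\big(m^{-\kappa/2}+(2K/L)^r+1/m\big)=m^{-\Omega(1)}.$$

Finally, $K=O((\log m)^{2\eta})\le(\log S)^\gamma$. □

With two DMs, we make the marks rare. The first DM then explains almost all statements. The second explains the exceptions, using separate criteria. These criteria can only ever account for a small fraction of the statements, whether or not $\Psi$ is satisfiable.

**Proposition 3.3.** *Given a test system $\Psi$ of arity $f$ and an integer $t\ge2$, one can construct an instance $I$, in time polynomial in $t$ and the size of $\Psi$, such that:*

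*(i) if $\Psi$ is satisfiable, then $\operatorname{seg}(I)\le2$;*

*(ii) if $\Psi$ is $(t^2,1/t)$-sound, then $\operatorname{val}(I)\le(4f+3)/t$.*

*Proof.* Choose a prime $\rho$ between $\max(|\Sigma|,t)$ and twice this number. Each of the $\rho^2$ affine maps $H$ defines

$$M=\{\sigma\in\Sigma:H(\sigma)<\lceil\rho/t\rceil\}.$$

Each value is marked with the same probability $p\in[1/t,2/t]$.

- *Criteria:* those of $N_0$, and a new criterion $(T,\alpha)$ for every test $T$ and answer $\alpha$ of $T$.
- *Preference statements:* for every $T$, $i$ and $H$,
$$A(T,i,M)\cup A'(T,M)\ \succ\ B(T,M)\cup B'(T,M).$$
Here $A'(T,M)$ consists of the criteria $(T,\alpha)$ such that $\alpha$ takes a value in $M$, and $B'(T,M)$ consists of the remaining criteria $(T,\alpha)$ of the same test.

(i) The first DM uses the model of Lemma 3.1(i), with weight 0 on the new criteria. It explains every statement for which $\alpha_T^*$ takes no marked value. The second DM gives weight 1 to the criteria $(T,\alpha_T^*)$ and weight 0 to all others. It explains every statement for which $\alpha_T^*$ takes a marked value.

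(ii) If $W$ explains a statement, then $W(A)>W(B)$ or $W(A')>W(B')$. By Lemma 3.1(ii) and (2), the first inequality holds for a fraction at most $3/t$ of the statements.

For the second, fix $T$ and put $w'=\sum_\alpha W(T,\alpha)$. The inequality requires $w'>0$ and $W(A'(T,M))>w'/2$. An answer takes a marked value with probability at most $fp$, so the mean of $W(A'(T,M))$ is at most $fpw'$. Markov's inequality bounds the probability by $2fp\le4f/t$. □

**Theorem 3.4.** *There is $c>0$ such that $(2,S^{-c/\log\log S})$-GAP SEGMENTATION is NP-hard.*

*Proof.* We reduce from POSITIVE 1-IN-3 SAT, using Proposition 4.1 below. For an instance with $m$ variables and at most $m$ clauses, take an integer $t=\Theta(m^{1/\log\log m})$ and put $L=t^2$.

Proposition 4.1 gives, in polynomial time, a system of arity $O(\log\log m)$ with at least $m$ tests. It is satisfiable in the positive case. In the negative case it is $(t^2,O(\log\log m)/t^2)$-sound, hence $(t^2,1/t)$-sound.

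Proposition 3.3 now gives an instance with $m\le S\le m^b$ for a constant $b$. In the positive case, $\operatorname{seg}(I)\le2$. In the negative case,

$$\operatorname{val}(I)\le \frac{O(\log\log m)}{t}\le m^{-1/(2\log\log m)}\le S^{-1/(2b\log\log S)}.\qquad\square$$

**Corollary 3.5.** *Let $\Delta=S^{c/(2\log\log S)}$, with $c$ as in Theorem 3.4. Unless P = NP, no polynomial-time algorithm returns, on every instance with $\operatorname{seg}(I)\le2$, at most $\Delta$ rational models that together explain more than a fraction $1/\Delta$ of the statements.*

*Proof.* No such output exists when $\operatorname{val}(I)\le\Delta^{-2}$. Running the algorithm up to its time bound and checking its output would decide the problem of Theorem 3.4. □

The Sliding Scale Conjecture ([6], see [13, Conjecture 1.3]) asserts in particular that SAT instances of size $m$ have a PCP verifier with $O(\log m)$ random bits, a constant number $f$ of queries, polynomial alphabet size, perfect completeness and soundness error $1/m$.

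**Corollary 3.6.** *If the Sliding Scale Conjecture holds, then $(2,S^{-c})$-GAP SEGMENTATION is NP-hard for some $c>0$.*

*Proof.* The verifier gives a test system of polynomial size. Take $t=\lfloor m^{1/(2f+1)}\rfloor$. By (1), negative instances give $(t^2,1/t)$-sound systems. Apply Proposition 3.3. □

## 4. Test systems that resist long lists

An instance of POSITIVE 1-IN-3 SAT is a family of triples of Boolean variables. The question is whether some assignment makes exactly one variable true in each triple. This problem is NP-complete [20]. By adding unused variables, we may assume that there are $m$ variables and at most $m$ clauses.

**Proposition 4.1.** *Given such an instance and an integer $L\ge5$, one can construct, in time $(mL^{\log\log m})^{O(1)}$, a test system of arity $O(\log\log m)$ with at least $m$ tests. It is satisfiable if the instance is positive, and $(L,O(\log\log m)/L)$-sound otherwise. All implied constants are absolute.*

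Obtaining list soundness from (1) costs a factor $L^f$. We avoid this cost by working with lists throughout, and by keeping the same bound on the number of decoded objects at every level of a recursion.

### 4.1. Polynomials on planes

Let $\mathbb F$ be a field with $q$ elements, and suppose that each point $p\in\mathbb F^3$ carries a set $\Lambda_p\subseteq\mathbb F$ of size at most $L$. A polynomial on $\mathbb F^3$, or on an affine plane, is *$\theta$-popular* if its value at $p$ belongs to $\Lambda_p$ for a fraction at least $\theta$ of the points of its domain.

Degrees are total degrees unless stated otherwise. We repeatedly use the fact that a nonzero polynomial of degree at most $d$ vanishes on a fraction at most $d/q$ of the points.

**Lemma 4.2.** *There is an absolute constant $c_0$ with the following property. Let $d\ge0$, $0<\theta\le1/2$ and $q\ge(L(d+1)/\theta)^{c_0}$. Let $G$ be the set of $(\theta/2)$-popular polynomials of degree at most $d$ on $\mathbb F^3$. Then $|G|\le4L/\theta$. Moreover, on all but a fraction $\theta$ of the planes, every $\theta$-popular polynomial of degree at most $d$ is the restriction of a member of $G$.*

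*Proof.* Each numerical estimate below only requires $q$ to exceed a fixed polynomial in $L(d+1)/\theta$. This quantity is at least 2, so one constant $c_0$ ensures all of them.

*Size of $G$.* Suppose that $G$ contains $k=\lfloor4L/\theta\rfloor+1$ distinct members. The graph of each contains at least $\theta q^3/2$ of the at most $Lq^3$ pairs $(p,b)$ with $b\in\Lambda_p$. Two graphs share at most $dq^2$ pairs. Inclusion–exclusion gives $k\theta/2-k^2d/q\le L$. This is impossible, as $k\theta/2>2L$ and $k^2d/q\le1$.

*A graph on planes.* Call a plane $\pi$ *bad* if it carries a $\theta$-popular polynomial $u_\pi$ of degree at most $d$ that is not the restriction of a member of $G$. Fix one such $u_\pi$ for each bad plane. Suppose that more than a fraction $\theta$ of the planes are bad.

Two nonparallel bad planes are *adjacent* if their polynomials agree on their common line, and *in conflict* otherwise. Densities of sets of planes refer to all $q(q^2+q+1)$ planes.

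Choose a uniform point $p$ and two independent uniform planes $\pi,\pi'$ through $p$. With probability at least $\theta^2$, the plane $\pi$ is bad and $u_\pi(p)\in\Lambda_p$. By Cauchy–Schwarz, first over $\Lambda_p$ and then over $p$,

$$\Pr[\pi,\pi'\text{ are bad and }u_\pi(p)=u_{\pi'}(p)]\ge\theta^4/L=:2\xi.$$

The planes coincide with probability at most $q^{-2}$. Otherwise they form a uniform nonparallel pair, and $p$ is uniform on their common line. A pair in conflict agrees at $p$ with probability at most $d/q$. Since a fraction at most $q^{-2}$ of all pairs are parallel, two independent uniform planes are adjacent with probability at least $\xi$.

Now fix a pair in conflict. A common neighbor either misses their common line or contains one of the at most $d$ points of that line where the two polynomials agree. The common neighbors therefore have density at most $\zeta=(d+1)/q$.

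*A large family without conflicts.* For a plane $\pi_0$, let $\nu$ be the density of its neighborhood. Let $\omega$ be the probability that two independent uniform planes lie in this neighborhood and are in conflict. Over a uniform $\pi_0$, the mean of $\nu$ is at least $\xi$ and the mean of $\omega$ is at most $\zeta$. Thus $\nu\ge\xi/2$ with probability at least $\xi/2$, while $\omega>4\zeta/\xi$ with probability at most $\xi/4$. Fix $\pi_0$ with $\nu\ge\xi/2$ and $\omega\le4\zeta/\xi$.

Remove from its neighborhood every plane whose conflicts within that neighborhood have density more than $\nu/4$. The removed planes have density at most $4\omega/\nu\le32\zeta/\xi^2\le\xi/4$. The remaining family $\mathcal C$ has density at least $\xi/4$. Any two of its members have common neighbors of density at least $\nu/2-2q^{-2}>\zeta$. Hence $\mathcal C$ contains no conflict.

*Interpolation.* There are $q^2+q+1$ directions of planes, with $q$ planes each. The number of directions containing at least $2d+1$ planes of $\mathcal C$ is therefore at least

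$$(\xi/4-2d/q)(q^2+q+1)\ge2d+2.$$

Choose coordinates in which two of these directions are $X_1=\text{const}$ and $X_2=\text{const}$. Lagrange interpolation of the $u_\pi$ on $d+1$ planes of $\mathcal C$ in the first direction gives a polynomial $g$, of degree at most $d$ in $X_1$ and of total degree at most $2d$.

On a plane $\pi\in\mathcal C$ of the second direction, $g-u_\pi$ has degree at most $d$ in $X_1$ and vanishes identically for $d+1$ values of $X_1$. It is therefore zero. Any other plane of $\mathcal C$ meets these planes in at least $2d+1$ distinct parallel lines, on which $g-u_\pi$ vanishes. Thus $g$ restricts to $u_\pi$ on every $\pi\in\mathcal C$.

If $\deg g>d$, its leading homogeneous part vanishes on each direction occurring in $\mathcal C$. It is then divisible by $2d+2$ pairwise nonproportional linear forms, which is impossible. So $\deg g\le d$. The planes of $\mathcal C$ are bad, so $g\notin G$, and the set $U=\{p:g(p)\in\Lambda_p\}$ has density less than $\theta/2$.

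A uniform plane contains a given point with probability $1/q$, and two given points with probability at most $1/q^2$. Hence $|U\cap\pi|$ has mean less than $\theta q^2/2$ and variance at most $q^2$. By Chebyshev's inequality, it reaches $\theta q^2$ with probability at most $4/(\theta q)^2<\xi/4$. But it does so on every plane of $\mathcal C$, a contradiction. □

### 4.2. Checking linear claims

Fix $L\ge5$ and a prime $Q$ with $L\le Q\le2L$. We allow variables to have different domains. At the end, all domains are embedded in one alphabet, and list values outside the domain of a variable are ignored.

A *store of length $\ell$* is a set of variables, together with a rule that encodes each $x\in\mathbb F_Q^\ell$ as an assignment of these variables.

A *question* $(C,z,v)$ consists of a matrix $C$ over $\mathbb F_Q$ with $\ell$ columns and at most $\ell$ rows, a variable $z$ outside the store, and a map $v$ from the domain of $z$ to vectors over $\mathbb F_Q$. The value $\sigma$ of $z$ expresses the claim $Cx=v(\sigma)$.

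A *check* makes random choices, which determine the variables it reads, and then accepts or rejects their values. It reads $z$, and may read variables of the store and auxiliary variables of its own.

**Lemma 4.3.** *For every $\ell$ there are a store of length $\ell$, an integer $s=O(\log\log(\ell+3))$, and a check for every question, with the following properties.*

*(i) If the store encodes $x$ and $z$ has a value $\sigma$ with $Cx=v(\sigma)$, the auxiliary variables can be assigned so that the check always accepts.*

*(ii) Every $L$-list assignment of the store determines a set $\mathcal X\subseteq\mathbb F_Q^\ell$ of size at most $R=4L^3$, independent of the question. For every question and all lists of size at most $L$ on the other variables, the following holds with probability at least $1-9s/L$ over the random choices: every accepted assignment with values in the lists gives $z$ a value $\sigma$ such that $v(\sigma)\in C\mathcal X$.*

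*(iii) The check reads at most $7s+1$ variables besides $z$. The number of assignments of these variables, the number of equally likely random choices, and the running time given $C$ and $v(\sigma)$ are all $(\ell L^{s+1})^{O(1)}$.*

*Proof.* We use induction on $\ell$. Let $\ell_0$ be a sufficiently large absolute constant. If $\ell\le\ell_0$, the store is a single variable holding $x$. The check reads it and $z$, and verifies the claim. We take $s=0$ and let $\mathcal X$ be the list of that variable.

Suppose that $\ell>\ell_0$. Put $c_1=\max(22,3c_0)$. Let $\mathbb F$ be the smallest extension of $\mathbb F_Q$ whose size $q=Q^e$ is at least $(\ell L)^{c_1}$. Then $q\le(\ell L)^{c_1+1}$ and $e=O(\log\ell)$, uniformly in $L$. This field can be constructed by exhaustive search in time polynomial in $q$.

*The store.* Put $h=\lceil\ell^{1/3}\rceil$ and $D=3(h-1)$. We may assume that $7h\le\ell$. Index the coordinates of $x$ by $\ell$ distinct exponents $\mu\in\{0,\dots,h-1\}^3$. The store has a variable $y_p^0$ for every $p\in\mathbb F^3$, holding the value at $p$ of

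$$g_0=\sum_\mu x_\mu X^\mu.$$

For any polynomial $g$, write $[g]\in\mathbb F^\ell$ for its vector of coefficients at these exponents.

*An identity expressing the claim.* For $\lambda\in\mathbb F$, combine the rows of the claim by setting

$$b=(1,\lambda,\lambda^2,\dots)\,C,\qquad v_\lambda(\sigma)=(1,\lambda,\lambda^2,\dots)\,v(\sigma).$$

Put $\mu^*=(h-1,h-1,h-1)$ and $\tilde b=\sum_\mu b_\mu X^{\mu^*-\mu}$. The coefficient of $X^{\mu^*}$ in $\tilde b g$ is $b\cdot[g]$. Consider the identity

$$\tilde b\,g_0=v_\lambda(\sigma)X^{\mu^*}+X_1^hg_1+X_2^hg_2+X_3^hg_3+g_4, \tag{3}$$

where $\deg g_j\le d_j$ and $(d_0,\dots,d_4)=(D,2D,2D,2D,D-1)$.

None of the last four terms contains $X^{\mu^*}$, so (3) implies $b\cdot[g_0]=v_\lambda(\sigma)$. Conversely, if $\deg g_0\le D$ and this equality holds, then suitable $g_1,\dots,g_4$ exist. Indeed, a monomial other than $X^{\mu^*}$ is either divisible by some $X_j^h$ or has degree at most $D-1$.

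*The check.* It has four steps. Each introduces auxiliary variables, whose intended values we specify.

1. Choose $\lambda\in\mathbb F$ uniformly. For each $\lambda$ there are four tables $(y_p^j)_{p\in\mathbb F^3}$, $1\le j\le4$, holding the values of polynomials $g_1,\dots,g_4$ that satisfy (3).

2. Choose a uniform plane $\pi$, with a fixed affine parametrization. Using a basis of $\mathbb F$ over $\mathbb F_Q$, identify the tuples $u=(u_0,\dots,u_4)$ of polynomials on $\pi$ with $\deg u_j\le d_j$ with the vectors of $\mathbb F_Q^{\ell'}$. Here
$$6e\le\ell'=e\sum_{j=0}^4\binom{d_j+2}{2}=O(\ell^{2/3}\log\ell),$$
so $\ell'\le\ell^{3/4}$ by the choice of $\ell_0$. For each $(\lambda,\pi)$ there is a store of length $\ell'$, encoding the restrictions of $g_0,\dots,g_4$ to $\pi$.

3. Choose $r\in\mathbb F$ uniformly. List all coefficients of $u$ in a fixed order as $a_0,a_1,\dots\in\mathbb F$, and put $\varphi_r(u)=\sum_k a_kr^k$. For each $(\lambda,\pi,r)$ there is a variable $\bar y$ holding $\varphi_r(u)$.

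4. Choose $p\in\pi$ uniformly. For each $(\lambda,\pi,r,p)$ there is a variable $z'$ with domain $\mathbb F^6$, holding
$$C'u=(\varphi_r(u),u_0(p),\dots,u_4(p)).$$
The map $C'$ is linear over $\mathbb F_Q$ and has $6e$ rows.

The check accepts if the following three conditions hold.

- The value of $z'$ equals the tuple of values of $(\bar y,y_p^0,\dots,y_p^4)$.
- Equation (3) holds at $p$, with the value of $y_p^j$ in place of $g_j(p)$.
- The recursive check accepts on the store of step 2, for the question $(C',z',\mathrm{id})$. Its auxiliary variables are private to $(\lambda,\pi,r,p)$.

*Proof of (i) and (iii).* The intended values and the induction hypothesis give (i).

Let $s$ be the depth of the recursion. Each length is at most the $3/4$ power of the previous one. Hence $s=O(\log\log\ell)$, and the product of the lengths is at most $\ell^4$. The product of the field sizes is then at most $(\ell^4L^s)^{c_1+1}$. A level has $q^{O(1)}$ random choices and reads seven new variables, with $q^{12}$ joint assignments. The last store has at most $Q^{\ell_0}$ values. These parameters do not depend on the random choices, and (iii) follows.

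*Proof of (ii).* Put $\theta=L^{-2}$. Apply Lemma 4.2 to the lists of table $j$, with degree $d_j$, obtaining a set $G_j$ of at most $R$ polynomials. The set $G_0$ depends only on the lists of the store, and the other four sets are determined once $\lambda$ is chosen. Fix an $\mathbb F_Q$-linear map $\psi:\mathbb F\to\mathbb F_Q$ with $\psi(1)=1$. Applying it coordinatewise, define

$$\mathcal X=\{\psi([g]):g\in G_0\}.$$

Let $\mathcal X'$ be the set given by induction for the store of step 2. It depends on $(\lambda,\pi)$, but not on $r$ or $p$. Put

$$\mathcal U=\{u\in\mathcal X':\varphi_r(u)\in\Lambda(\bar y)\}.$$

This set does not depend on $p$. If $\varphi_r$ is injective on $\mathcal X'$, then $|\mathcal U|\le L$. This reduction from $R$ to $L$ candidates is what allows the same $\theta$ at every level.

We exclude six events.

- (a) Some $g\in G_0$ and $\sigma\in\Lambda(z)$ have $C[g]\ne v(\sigma)$ but $b\cdot[g]=v_\lambda(\sigma)$. Over $\lambda$, the probability is at most $RL\ell/q$.
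- (b) The plane $\pi$ is exceptional in Lemma 4.2 for one of the five tables. The probability is at most $5\theta\le1/L$.
- (c) The map $\varphi_r$ is not injective on $\mathcal X'$. Over $r$, the probability is at most $R^2\ell/q$.
- (d) Event (c) does not occur, and some component $u_j$ of some $u\in\mathcal U$ satisfies $u_j(p)\in\Lambda(y_p^j)$ without being $\theta$-popular for table $j$. Over $p$, the probability is at most $5L\theta=5/L$.
- (e) For some $(g_0,\dots,g_4)\in G_0\times\dots\times G_4$ and $\sigma\in\Lambda(z)$, equation (3) holds at $p$ but not as a polynomial identity. Given $\lambda$, the point $p$ is uniform in $\mathbb F^3$, and both sides have degree at most $7h\le\ell$. The probability is at most $R^5L\ell/q$.
- (f) The conclusion of (ii) fails for the recursive check. The probability is at most $9(s-1)/L$.

Since $q\ge(\ell L)^{22}$ and $L\ge5$, each of (a), (c) and (e) has probability at most $1/L$. The total is at most $9s/L$.

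Suppose that none of these events occurs. Consider an accepted assignment with values in the lists, and let $\sigma$ be its value at $z$. As (f) is excluded, the value of $z'$ is $C'u$ for some $u\in\mathcal X'$. The first acceptance condition shows that $u\in\mathcal U$, and that $u_j(p)$ is the value of $y_p^j$ for each $j$.

As (c) and (d) are excluded, every $u_j$ is $\theta$-popular. As (b) is excluded, $u_j$ is the restriction of some $g_j\in G_j$. These polynomials satisfy (3) at $p$, and hence identically, since (e) is excluded. Therefore $b\cdot[g_0]=v_\lambda(\sigma)$. Excluding (a) gives $C[g_0]=v(\sigma)$. Finally, $C$ and $v(\sigma)$ have entries in $\mathbb F_Q$, so applying $\psi$ gives $C\psi([g_0])=v(\sigma)$. □

### 4.3. Proof of Proposition 4.1

Number the Boolean variables from $0$ to $m-1$. Take one store of length $\ell=m+m^2$, whose vectors we write as pairs $(x,Y)\in\mathbb F_Q^m\times\mathbb F_Q^{m\times m}$. Let $\mathbb F$, of size $q=Q^e$, be the field associated with $\ell$ in Lemma 4.3.

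For each $r\in\mathbb F$, introduce a variable $z_r$ with domain $\mathbb F^2$. Its value $(a,b)$ expresses the claim

$$Y_{ii}=x_i\ \text{ for all } i,\qquad x_i+x_j+x_k=1\ \text{ for every clause }\{i,j,k\}, \tag{4}$$

$$\sum_i x_ir^i=a,\qquad \sum_jx_jr^{mj}=b,\qquad\sum_{i,j}Y_{ij}r^{i+mj}=ab. \tag{5}$$

These are at most $2m+3e\le\ell$ linear equations in $(x,Y)$ over $\mathbb F_Q$. Only their right-hand sides depend on $(a,b)$, so they form a question.

A test consists of a choice of $r$ and of the random choices of the corresponding check. Its answers are the assignments that the check accepts. All checks share the store and have separate auxiliary variables. There are at least $q\ge m$ tests, and Lemma 4.3(iii) gives the stated arity and construction time.

If $x\in\{0,1\}^m$ solves the instance, store $(x,xx^{\top})$ and give $z_r$ the values of the first two sums in (5). All claims are then true, so the system is satisfiable by Lemma 4.3(i).

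Suppose that the instance is negative, and fix an $L$-list assignment. Let $\mathcal X$ be the set given by Lemma 4.3(ii). It does not depend on $r$.

Every $(x,Y)\in\mathcal X$ satisfying (4) has $Y\ne xx^\top$. Otherwise $x_i^2=x_i$ for all $i$, and since $Q\ge5$, the vector $x$ would solve the instance. For such a pair, (5) can hold for some $(a,b)$ only if $r$ is a root of

$$\sum_{i,j}(Y_{ij}-x_ix_j)Z^{i+mj}.$$

This polynomial is nonzero and has degree less than $m^2$. Hence, except for a fraction at most $Rm^2/q\le1/L$ of the choices of $r$, no member of $\mathcal X$ satisfies the claim for any value of $z_r$. By Lemma 4.3(ii), the list assignment passes a fraction at most $(9s+1)/L=O(\log\log m)/L$ of the tests. □

## 5. Conclusion

We have shown that a learning set produced by two additive DMs, without noise, can be hard to explain even in small part. Unless P = NP, allowing an almost polynomial number of models does not make this possible in polynomial time. This is a worst-case statement with an unbounded number of criteria, so it is compatible with the good experimental results of [4] on instances with few criteria.

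Two questions remain. First, our polynomial gap for two DMs depends on the Sliding Scale Conjecture. By Proposition 3.3, an unconditional proof would follow from polynomial-size test systems for NP of polylogarithmic arity that are $(m^{\Omega(1)},m^{-\Omega(1)})$-sound. Second, our statements compare large sets of criteria. It would be useful to know how well PLS can be approximated when the two alternatives in each comparison differ on only a few criteria.
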